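# Finite Instantiation or Undecidability: A Dichotomy for Nested Theories over Ordered Regular Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nested combination, a base theory of indices supplies the guards of universally quantified constraints on data. Echenim and Peltier gave sufficient conditions under which these quantifiers can be replaced by finitely many instances. We prove a converse. Fix an MSO-definable class of finite words or binary trees, and finitely many MSO-definable guards including the order (for trees, the meet). Then either one finite instantiation is complete for every data theory, or satisfiability is undecidable already for one-dimensional arrays whose elements can only be tested for equality. We can decide which case holds and compute the least number of instantiation terms. We obtain similar effective dichotomies for finite integer-indexed arrays with order, difference and congruence guards, with or without parameters shared with integer data. For bases defined by Datalog programs and arrays of higher dimension, we obtain a non-effective one.

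## 1 Introduction

Many decision procedures for quantified properties of arrays and linked structures work by instantiation. Given a formula such as

$$\forall x,y\;\; (l\le x\wedge x\le y\wedge y\le u\;\rightarrow\; a[x]\le a[y]),$$

they replace $x$ and $y$ by finitely many ground terms and pass the result to a quantifier-free solver. Echenim and Peltier [4] isolated the general mechanism. The premise, or guard, belongs to a *base* theory, and the conclusion belongs to a *nesting* theory. If the base admits one finite set of terms that works however its guards are combined, then instantiation is complete whatever the nesting theory is.

This condition is sufficient, and it leaves open what happens when no such set exists. An automaton construction or an inductive argument might still decide the combination, at least for a simple data theory.

In this paper we show that, for the usual index structures, this never happens. Call a base *regular* if its finite words or trees, and its guards, are definable in monadic second-order logic (MSO). Call it *ordered* if the guards include the order on words, or the meet on trees. Our main result, Theorem 10, implies that the following are equivalent for every ordered regular base:

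1. Some finite instantiation is complete for all nesting theories.
2. The combination is decidable for every nesting theory with decidable ground satisfiability.
3. The combination is decidable for one-dimensional arrays over an infinite set with equality only.

These properties are decidable, and when they hold an instantiation with the fewest terms is computable. The result concerns each individual base and needs no closure assumption on a language of guards. Hence, among the fragments defined by a condition on an ordered regular base alone, there is a greatest decidable one. It is recursive, and instantiation decides it.

The theorem also covers MSO-definable graph classes of bounded clique-width, with ordered data or two-dimensional arrays. The same method classifies finite integer-indexed arrays with order, difference and congruence guards under arbitrary Presburger constraints on the parameters. There the dividing line depends on whether the parameters may also occur in data constraints (Theorems 20 and 23). This analysis corrects two claims of [4]. Finally, we treat inductively defined bases (Theorem 25). All index structures in these results are finite, of unbounded size.

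### Comparison with Related Work

The array property fragment [1], essentially uninterpreted formulas [6], local extensions [18], nested schemes [4] and the fragment of [11] all give sufficient conditions for complete instantiation. Our positive direction uses the projection argument of [1, 6], stated in terms of homomorphisms. The minimal images used below are a variant of the cores of graph theory [10]. Undecidability is known for particular extensions of array fragments [1, 12]. The logic of [9] allows successor guards by restricting the data constraints. We leave the data constraints unrestricted and classify the bases.

The closest work is the logic STRAND of Madhusudan, Parlato and Qiu [13]. They combine MSO-definable structures with data, show that the full logic is undecidable, and prove decidability when there are finitely many minimal models under satisfiability-preserving embeddings. They check this condition with tree automata. The positive half of Theorem 10 is a variant of their method, with arbitrary homomorphisms in place of embeddings. Our contribution is an exact criterion: *every* ordered regular base that fails it is undecidable, even for pure equality. To our knowledge, no such converse was known.

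Converses to disjoint combination theorems have been obtained with specially constructed test theories [20]. Here the data theory is fixed in advance, and Proposition 26 shows that a converse then requires assumptions on the base.

Dumas and Lopez [3] characterize labelled well-quasi-ordering for graph classes of bounded clique-width. Periodic obstructions and the insertion of idempotent factors, which we use in Section 3.3, are familiar from that area. Our criterion is different, since it concerns homomorphisms within one class and allows no additional labels. A decidability frontier for two-variable logic with regular predicates on data words is given in [8]. Using data values as pointers in an undecidability proof is a standard device; see, e.g., [15].

### Organization of the Paper

Section 2 defines nested clauses, instantiation schemes and the width of a base. Section 3 states and proves the dichotomy. Section 4 applies the method to integer-indexed arrays and inductive bases. Section 5 examines the hypotheses and lists what remains open.

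## 2 Preliminaries

### 2.1 Syntax

Let $\Gamma$ be a finite relational signature, whose symbols are called *guards*. A *base* is a nonempty class $\mathcal K$ of finite nonempty $\Gamma$-structures, its *members*. Their elements are *indices*. An index constant $c$ is represented by the unary guard $x=c$.

A *nesting theory* $\mathcal N$ is a nonempty class of many-sorted structures. An *array of dimension* $d\ge0$ is an uninterpreted symbol with $d$ index arguments and values in a sort of $\mathcal N$.

**Definition 1.** A *nested clause* is a formula $\forall\bar x\,(G\rightarrow\varphi)$. Here $G$ is a possibly empty conjunction of $\Gamma$-atoms, and $\varphi$ is a quantifier-free formula built from the symbols of $\mathcal N$ and from reads $a[x_{i_1},\dots,x_{i_d}]$. Index variables occur in $\varphi$ only as arguments of reads. A set of clauses is *pure* if all its arrays have the same value sort and its formulas $\varphi$ are Boolean combinations of equalities between reads. ◇

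Clause sets are finite, and we omit their quantifiers. A free predicate on indices can be coded as $a[\bar x]=b[\bar x]$ with fresh arrays $a,b$. We therefore use free predicates, and arrays with values in a given finite set, in pure clauses.

### 2.2 Semantics

A *solution* of a clause set $S$ on a $\Gamma$-structure $A$ consists of a structure in $\mathcal N$ and an interpretation of the arrays that make $S$ true. The problem $\mathrm{Sat}(\mathcal K,\mathcal N)$ asks whether a given $S$ has a solution on some member of $\mathcal K$.

We write $\mathrm{Pure}(\mathcal K)$ for this problem on pure sets with values in an infinite set, and $\mathrm{Pure}_d(\mathcal K)$ for its restriction to dimension at most $d$. A solution uses finitely many values. So $\mathrm{Pure}(\mathcal K)$ is a special case of $\mathrm{Sat}(\mathcal K,\mathcal N)$ whenever some sort of $\mathcal N$ has no finite bound on its size.

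A *homomorphism* is a map that preserves every guard. We write $A\to B$ if one exists, and $B|X$ for the substructure induced on $X$.

**Proposition 2.** *If $A\to B$ and $S$ has a solution on $B$, then $S$ has a solution on $A$.*

*Proof.* Compose each array with the homomorphism. ∎

### 2.3 Regular Bases

A *tree* is finite, is labelled by a finite alphabet, and gives each node an optional left child and an optional right child. A *word* is a tree without left children. We write $x\le y$ if $x$ is an ancestor of $y$ or equal to it, and $x\sqcap y$ for the meet, that is, the deepest common ancestor. A *context* is a nonempty tree with one designated missing child, its hole. Juxtaposition denotes substitution into the hole.

We use the theorem of [19]: every MSO formula can be effectively translated into a deterministic bottom-up automaton on trees marked with the values of the free variables. In particular, MSO satisfiability on trees is decidable.

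**Definition 3.** A *presentation* consists of an MSO formula $\delta(x)$ and an MSO formula for each guard. It associates with a tree $t$ the $\Gamma$-structure $B(t)$ on the nodes satisfying $\delta$. A *regular base* has the form $\{B(t)\mid t\models\sigma\}$ for an MSO sentence $\sigma$.

- The presentation and the base are *ordered* if $\delta$ is always true and $z=x\sqcap y$ is a guard.
- The base is *intrinsic* if the guards include $x\ne y$ and the negation of every other guard, and we are given an MSO sentence $\psi$ over $\Gamma$ with the following property: an induced substructure of a member satisfies $\psi$ exactly when it is isomorphic to a member. ◇

On words, the guard $x\le y$ may replace the meet. The two have the same homomorphisms, and a clause guarded by $z=x\sqcap y$ splits into the cases $x\le y$ and $y\le x$.

Every MSO-definable class of graphs of bounded clique-width is an intrinsic regular base, with adjacency, non-adjacency and disequality as guards. Indeed, these graphs are MSO-interpretable in their clique-width expressions [2].

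### 2.4 Instantiation Schemes

**Definition 4.** A *scheme of size $N$* specifies, for each member $B$, a nonempty set of *admissible* tuples $(g_1,\dots,g_N)\in B^N$. It is *complete* for $S$ if the following are equivalent:

- $S$ has a solution on some member;
- $S$ has a solution on $B|\{g_1,\dots,g_N\}$ for some member $B$ and some admissible tuple. ◇

The second condition says that the set $S{\downarrow}$ of all instances of $S$ over fresh constants $g_1,\dots,g_N$ is satisfiable together with the admissibility axiom. These constants play the role of the finite set of terms of a base-complete procedure in [4]. They depend on the base only.

**Definition 5.** An *image* in a member $B$ is the range of a homomorphism from some member to $B$. It is *minimal* if no proper subset of it is an image. The *width* of $\mathcal K$ is the least $N$ such that every member contains an image of size at most $N$. It is $\infty$ if there is no such $N$. ◇

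**Proposition 6.** *If $X$ is a minimal image in $B$, every homomorphism from a member to $B|X$ is onto. The width is the supremum of the sizes of the minimal images.*

*Proof.* The first claim restates minimality. Every member contains a minimal image, so the width is at most the supremum. Conversely, let the width be $N<\infty$ and let $h:A\to B$ have a minimal image $X$ as its range. Take an image $Y$ in $A$ with $|Y|\le N$. Then $h(Y)\subseteq X$ is an image, so it equals $X$. ∎

**Proposition 7.** *The following are equivalent:*

1. *$\mathcal K$ has width at most $N$.*
2. *Some scheme of size $N$ is complete for all clause sets over all nesting theories.*
3. *Some scheme of size $N$ is complete for all pure one-dimensional sets.*

*If they hold, $\mathrm{Sat}(\mathcal K,\mathcal N)$ is decidable whenever ground satisfiability in $\mathcal N$ is.*

*Proof.* Assume (1), and admit the tuples that enumerate an image, with repetitions allowed. A solution on $B$ restricts to every subset. A solution on an image gives a solution on a member, by Proposition 2. This proves (2), which implies (3).

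Assume (3). Take a member $B$ and an admissible tuple, and let $F$ be the substructure it induces. A pure one-dimensional set can say that an $F$-valued array is a homomorphism to $F$. This set has a solution on $F$, hence on some member. So $F$ contains an image, and (1) holds.

For the last claim, the images of size at most $N$ induce finitely many structures up to isomorphism. On each of them, $S$ becomes a ground formula of $\mathcal N$ in which the reads are free constants. ∎

A clause with $k$ variables has at most $N^k$ instances. For a fixed base and bounded $k$, the reduction is therefore polynomial.

### 2.5 Examples

**Example 8.** Let the guards be the meet, the two relations "$y$ is in the left (right) subtree of $x$", and any unary MSO formulas. Let $\sigma$ be arbitrary. These guards express the search-tree and heap properties.

A large tree satisfying $\sigma$ factors as $uwv$ so that, in the automata for $\sigma$ and the unary guards, $v$ and $wv$ reach the same states, and $u$ and $uw$ induce the same maps on states. Then $uv\models\sigma$, and the inclusion of $uv$ in $uwv$ is a homomorphism. Iterating shows that the width is finite.

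**Example 9.** Take all nonempty words over one letter, with guards $x\le y$, $y=x+1$ and "$x$ is first". The width is $1$, so a successor guard does not by itself cause undecidability. If we add "$x$ is last", every homomorphism is an isomorphism and the width is infinite.

## 3 The Dichotomy

### 3.1 Statement

**Theorem 10.** *Let $\mathcal K$ be an ordered or intrinsic regular base. Its width $N\in\mathbb N\cup\{\infty\}$ is computable from its definition.*

1. *Suppose $N<\infty$. Then one can compute an MSO-definable scheme of size $N$ that is complete for all clause sets over all nesting theories. No smaller scheme has this property. If ground satisfiability in $\mathcal N$ is decidable, then $\mathrm{Sat}(\mathcal K,\mathcal N)$ is decidable, uniformly in $\mathcal K$.*
2. *Suppose $N=\infty$. If $\mathcal K$ is ordered, then $\mathrm{Pure}_1(\mathcal K)$ is undecidable. If $\mathcal K$ is intrinsic, then $\mathrm{Pure}_2(\mathcal K)$ is undecidable, and so is $\mathrm{Sat}(\mathcal K,(\mathbb Z,\le))$ for one-dimensional arrays.*

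The difficulty in part 2 is that universal clauses cannot demand that an index exists. The base need not offer a successor relation, and $\sigma$ cannot be changed. We let the data describe a homomorphism into a large periodic minimal image. Minimality forces this homomorphism to be onto, which supplies every step of a simulated computation. The next three subsections develop this argument.

### 3.2 Clocks

Computations will be stored in *cells*. Until Section 4.3, a cell is just an index. In general, we fix finitely many cell types, each with an arity, and a cell is a type together with a tuple of indices. An array or a formula on cells abbreviates one array or formula for each choice of types.

**Definition 11.** A *clock* consists of two arrays $\mathit{id},\mathit{nx}$ on cells and three quantifier-free formulas $\mathrm{In},\mathrm{First},\mathrm{Last}$ in the reads of a cell. Fix an interpretation, and consider only the cells satisfying $\mathrm{In}$.

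- The clock is *connected* if there are cells $z_0,\dots,z_n$ with $\mathrm{First}(z_0)$, $\mathrm{Last}(z_n)$ and $\mathit{nx}[z_i]=\mathit{id}[z_{i+1}]$ for all $i<n$.
- It is *$m$-standard* if there are a map $\ell$ from cells to some set $\{0,\dots,L\}$ and distinct values $e_0,\dots,e_{L+1}$ such that $\mathit{id}[z]=e_{\ell(z)}$ and $\mathit{nx}[z]=e_{\ell(z)+1}$, every First cell has $\ell=0$, and every Last cell has $\ell\ge m$. ◇

**Lemma 12.** *Let $U$ be a clause set with finitely many clocks. Assume that:*

- *(i) in every solution of $U$ on a member, some clock is connected;*
- *(ii) for every $m$, there is a solution of $U$ on a member in which all clocks are $m$-standard.*

*Then satisfiability over $\mathcal K$ is undecidable for the sets $U\cup U'$, where $U'$ uses only the formulas of the clocks and equalities between reads of arrays on cells.*

*Proof.* We reduce from the halting problem for deterministic two-counter machines started with empty counters [14]. For each clock, introduce fresh arrays $c_1,c_2$ and a predicate $P_s$ for each state $s$. Restrict all cell variables to $\mathrm{In}$. Let $s_0$ be the initial state, and abbreviate

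$$T_s:=\ \mathit{nx}[x]=\mathit{id}[y]\wedge P_s(x).$$

The set $U'$ contains the following clauses for each clock.

- $\mathrm{First}(x)\rightarrow P_{s_0}(x)\wedge c_1[x]=\mathit{id}[x]\wedge c_2[x]=\mathit{id}[x]$.
- If $s$ increments counter $j$ and goes to $s'$:
$$T_s\wedge c_j[x]=\mathit{id}[z]\rightarrow P_{s'}(y)\wedge c_j[y]=\mathit{nx}[z].$$
- If $s$ goes to $s'$ when counter $j$ is zero, and otherwise decrements it and goes to $s''$:
$$T_s\wedge c_j[x]=\mathit{id}[z]\wedge\mathrm{First}(z)\rightarrow P_{s'}(y)\wedge c_j[y]=c_j[x],$$
$$T_s\wedge c_j[x]=\mathit{nx}[z]\rightarrow P_{s''}(y)\wedge c_j[y]=\mathit{id}[z].$$
- In both cases, $T_s\rightarrow c_{3-j}[y]=c_{3-j}[x]$.
- $\mathrm{Last}(x)\rightarrow\neg P_s(x)$ for each non-halting state $s$.

Suppose the machine halts at time $m$, and take a solution from (ii). Give a cell $z$ the configuration at time $\min(\ell(z),m)$, representing a counter value $k$ by $e_k$. This value exists because $k\le\ell(z)$. All clauses of $U'$ hold.

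Suppose the machine does not halt but $U\cup U'$ has a solution. Take $z_0,\dots,z_n$ from a connected clock. Induction on $i\le n$ shows the following: if the configuration at time $i$ is $(s,k_1,k_2)$, then $k_1,k_2\le i$, $P_s(z_i)$ holds, and $c_j[z_i]=\mathit{id}[z_{k_j}]$ for $j=1,2$. In the induction step, take $z=z_{k_j}$ for an increment or a successful zero test, and $z=z_{k_j-1}$ for a decrement. At $i=n$ this contradicts the last clause. ∎

### 3.3 Patterns

Fix a presentation and an automaton for each guard. For contexts or trees carrying no variable marks, write $u\sim u'$ if they induce the same map on states, or reach the same state, in each of these automata. This is a congruence of finite index, so every context has a power $w$ with $ww\sim w$.

**Definition 13.** A *pattern* is a sequence $u_0,w_1,u_1,\dots,w_r,u_r$ with $r\ge1$, where $u_r$ is a nonempty tree, the other pieces are contexts, and

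$$w_jw_j\sim w_j,\qquad u_{j-1}w_j\sim u_{j-1},\qquad w_ju_j\sim u_j .$$

It comes with a subset $O$ of the disjoint union of the pieces, whose nodes are called *offsets*. For $\bar n\in\mathbb N^r$, let

$$t(\bar n)=u_0w_1^{n_1}u_1\cdots w_r^{n_r}u_r .$$

Let $D(\bar n)$ be the $\Gamma$-structure on the copies of the offsets, with the guards evaluated in $t(\bar n)$. ◇

The displayed factors of $t(\bar n)$ are its *blocks*, numbered from the root. Block $u_j$ has *kind* $2j$, and each copy of $w_j$ has kind $2j-1$. The possible sequences of kinds are exactly the nondecreasing sequences over $\{0,\dots,2r\}$ that contain each even kind once. An offset determines its kind.

Let $\beta(a)$ be the number of the block containing $a$. Write $a\sqsubseteq b$ if $\beta(a)\le\beta(b)$, and $a\lessdot b$ if $\beta(b)=\beta(a)+1$. The *shape* of a tuple consists of the offsets of its entries and the relations $\sqsubseteq,\lessdot$ between them. Tuples of a given length have finitely many shapes.

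**Lemma 14.** *Whether a tuple of $D(\bar n)$ satisfies a guard depends only on its shape, and not on $\bar n$.*

*Proof.* Call a block occupied if it contains an entry of the tuple. The shape determines the sequence of occupied blocks with their variable marks.

Consider the part of the tree between two successive occupied blocks, of kinds $\kappa\le\kappa'$. The relation $\lessdot$ determines whether this part is empty. Suppose it is not. If some even kind lies strictly between $\kappa$ and $\kappa'$, the part is equivalent to the product of the corresponding $u_j$, which absorb all the other blocks. Otherwise $[\kappa,\kappa']$ contains exactly one odd kind $2j-1$, and the part is equivalent to $w_j$.

Similarly, the part before the first occupied block is empty or equivalent to the product of the $u_j$ of smaller kind. The same holds after the last occupied block, with larger kinds. So the shape determines the state reached at the root. ∎

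**Lemma 15.** *Let $h:A\to D(\bar n)$ be a homomorphism. Suppose that for every $j\in\{1,\dots,r\}$ its range misses some block of kind $2j-2$, $2j-1$ or $2j$. Then $A\to D(\bar n')$ for all $\bar n'\ge\bar n$.*

*Proof.* For each $j$, insert $n'_j-n_j$ copies of $w_j$ next to the missed block. No tuple in the range of $h$ changes its shape, so Lemma 14 applies. ∎

The next lemma does not require $\mathcal K$ to be regular.

**Lemma 16.** *Let $\mathcal K$ be a base consisting of structures $B(t)$. Suppose a pattern satisfies:*

- *(a) for every $m$, some member maps to some $D(\bar n)$ with all $n_j\ge m$;*
- *(b) there are no member $A$ and vector $\bar n$ such that $A\to D(\bar n')$ for all $\bar n'\ge\bar n$.*

*Then $\mathrm{Pure}_2(\mathcal K)$ is undecidable, and so is $\mathrm{Sat}(\mathcal K,(\mathbb Z,\le))$ for one-dimensional arrays. If the presentation is ordered, $\mathrm{Pure}_1(\mathcal K)$ is undecidable.*

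*Proof.* Introduce an $O$-valued array $o$ and two arrays $\mathit{id},\mathit{nx}$. For indices $x,y$, let $x\lessdot y$ stand for $\mathit{nx}[x]=\mathit{id}[y]$. For the three claims respectively, let $x\sqsubseteq y$ stand for

$$\text{a free binary predicate},\qquad \mathit{id}[x]\le\mathit{id}[y],\qquad \mathit{id}[x\sqcap y]=\mathit{id}[x].$$

In the third case, $x\sqcap y$ abbreviates a fresh variable constrained by the meet guard. This is legitimate because the meet is a total function on each member.

Every tuple of indices now has a shape, defined from $o$, $\sqsubseteq$ and $\lessdot$. Let $U$ say that:

- every triple of indices, with repetitions allowed, has the shape of a triple in some $D(\bar n)$;
- for each guard $R$, if $R(\bar x)$ holds, then $\bar x$ has the shape of a tuple satisfying $R$ in some $D(\bar n)$.

There are finitely many shapes, so these are nested clauses. We use $r$ clocks, all with the arrays $\mathit{id},\mathit{nx}$. For clock $j$, the formula $\mathrm{In}(x)$ says that $o[x]$ has kind $2j-2$, $2j-1$ or $2j$. The formulas $\mathrm{First}$ and $\mathrm{Last}$ select the kinds $2j-2$ and $2j$. We check the hypotheses of Lemma 12.

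*Hypothesis (ii).* Take $h:A\to D(\bar n)$ from (a). Let $o[x]$ be the offset of $h(x)$, and put $\mathit{id}[x]=\beta(h(x))$ and $\mathit{nx}[x]=\beta(h(x))+1$. In the first case, interpret $x\sqsubseteq y$ as $\beta(h(x))\le\beta(h(y))$. In the second case it already has this meaning. It also does in the third, because $h$ preserves meets and $\beta(a\sqcap b)=\min(\beta(a),\beta(b))$. So $\bar x$ and $h(\bar x)$ have the same shape, and $U$ holds. Measuring levels from the block $u_{j-1}$ shows that clock $j$ is $m$-standard.

*Hypothesis (i).* Take a solution of $U$ on a member $A$. By the condition on triples, $\sqsubseteq$ is a total preorder. Let $C_1,\dots,C_s$ be its classes in increasing order. The same condition gives the following facts.

- The kind is constant on each class and nondecreasing along the classes.
- Distinct classes do not have the same even kind.
- Whether $x\lessdot y$ holds depends only on the classes of $x$ and $y$. It can only link some $C_i$ to $C_{i+1}$, and then no even kind lies strictly between their kinds.

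Form a sequence with one block for each class, of the kind of that class. Between two successive classes that are not linked, insert a block for each even kind strictly between their kinds. If there is none, insert one block of the odd kind in the closed interval between their kinds. Finally, add the missing even kinds at the beginning and at the end.

The result is the block sequence of some $t(\bar n)$, and two classes occupy consecutive blocks exactly when they are linked. Map $x$ to the node with offset $o[x]$ in the block of its class. This map preserves shapes. By $U$ and Lemma 14, it is a homomorphism $A\to D(\bar n)$.

By (b) and Lemma 15, there is a $j$ such that its range meets every block of kind $2j-2$, $2j-1$ or $2j$. Choosing an index mapped into each of these blocks shows that clock $j$ is connected. ∎

### 3.4 Definability of Images

**Lemma 17.** *For an ordered or intrinsic regular base, one can compute an MSO formula $\mathrm{Img}(X)$ that holds in a tree $t\models\sigma$ exactly when $X$ is an image in $B(t)$.*

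*Proof.* In the intrinsic case, homomorphisms between members are embeddings. So it suffices to say that $X$ is a nonempty subset of $B(t)$ and that $B(t)|X\models\psi$.

In the ordered case, we first describe the meet-preserving maps $h:s\to t$ with range $X$. The set $X$ is closed under meets, so it is a tree under $\le$ in which each node has at most two children. Each fibre of $h$ is convex and closed under meets, hence is a connected subtree of $s$.

Suppose a node $y$ of $s$ and its parent $y'$ lie in different fibres. Then $y$ is the root of its fibre, and $h(y')$ is the parent of $h(y)$ in $X$. Indeed, if $h(z)<h(y)$, then $z\sqcap y$ is a proper ancestor of $y$, so $h(z)=h(z\sqcap y)\le h(y')$.

Thus $s$ arises from $X$ by replacing each node $x$, having $d\le2$ children in $X$, by a nonempty tree $f_x$ with $d$ numbered holes. Conversely, every such replacement gives a tree $s$ and a meet-preserving map onto $X$.

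Define the *type* of a tree $f$ with $d$ holes to consist of:

- the map $Q^d\to Q$ that $f$ induces in the automaton for $\sigma$, with state set $Q$;
- for each guard $R$ of arity $k$ and each $I\subseteq\{1,\dots,k\}$, the set $T_{R,I}$ of maps that $f$ induces in the automaton for $R$, as the variables numbered by $I$ are placed on its nodes in all possible ways.

There are finitely many types. Having a given type is an MSO property of $f$, so the realizable types are computable.

The formula $\mathrm{Img}(X)$ says that $X$ is nonempty, is closed under meets, and can be labelled by realizable types with the right numbers of holes so that:

1. composing the maps for $\sigma$ along $X$ gives an accepting state;
2. for every guard $R$, all $x_1,\dots,x_k\in X$, and every choice at each $x\in X$ of a map from its set $T_{R,\{i\,\mid\,x_i=x\}}$, if the composition along $X$ is accepting then $R(x_1,\dots,x_k)$ holds in $t$.

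The labels, choices and runs are finite colourings of $X$, so this is an MSO formula. Condition 1 says that $s\models\sigma$. Condition 2 says that $h$ preserves every guard. ∎

### 3.5 Main Proof

*Proof of Theorem 10.* By Lemma 17, we can compute an automaton that accepts the pairs $(t,X)$ such that $t\models\sigma$ and $X$ is a minimal image in $B(t)$. Let it have $q$ states. It is decidable whether it accepts a pair with $|X|\ge2^q$.

Suppose it does not. Finitely many MSO satisfiability tests then list, up to isomorphism, the structures induced on minimal images. By Proposition 6, their largest size is the width $N$. By the proof of Proposition 7, the formula $\mathrm{Img}(\{g_1,\dots,g_N\})$ defines a complete scheme, and no smaller scheme is complete. A clause set is satisfiable over $\mathcal K$ exactly when it has a solution on one of the listed structures. This gives the conclusions of part 1.

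Suppose it accepts a pair $(t,X)$ with $|X|\ge2^q$. Let the *weight* of a node be the number of elements of $X$ in its subtree. Starting at the root, move to a child of greatest weight as long as that weight is positive. Each step takes weight $c$ to weight at least $(c-1)/2$, and the last weight is $1$. So the path carries more than $q$ distinct weights, and two of its nodes have different weights and the same state.

Hence the marked tree factors as $uwv$, with $u$ possibly empty, where $w$ contains an element of $X$ and all the marked trees $uw^nv$ are accepted. Replace $w$ by a power such that $ww\sim w$. Then $uw,\ w,\ wv$ is a pattern, with the nodes marked by $X$ as offsets.

Every $D(n)$ is induced on a minimal image and has at least $n$ elements. So the width is infinite, and condition (a) of Lemma 16 holds. By Proposition 6, a member $A$ can map to $D(n)$ only if $n\le|A|$, so condition (b) holds. Lemma 16 gives the conclusions of part 2. ∎

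## 4 Applications

### 4.1 Arrays with Integer Indices

Arithmetic constraints on array bounds, such as $p_2-p_1=p_4-p_3$, are not regular. The method still applies to them.

**Definition 18.** An *array base* is given by a satisfiable Presburger formula $\sigma(\bar p)$ on integer parameters $p_1,\dots,p_s$ and by finitely many guards. Each guard is a Boolean combination of atoms $u-v\le c$ and $u\equiv c\pmod k$, where $u,v$ are index variables or parameters and $c,k$ are numerals. The guards include $x\le y$ and each $x=p_i$. The members are the structures $A_{\bar p}$ on the intervals $[\min\bar p,\max\bar p]$, for $\bar p$ satisfying $\sigma$. ◇

Ground terms, including numerals used as bounds, are named by parameters.

Let $M$ be a common multiple of the moduli in the guards. Encode $A_{\bar p}$ by the word $\omega(\bar p)$ that labels each position with its residue modulo $M$ and the set of parameters equal to it. The guards are MSO-definable on these words, so we have an ordered presentation.

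**Lemma 19.** *The following relations are effectively Presburger-definable:*

- *$H(\bar p,\bar q,n)$: some homomorphism $A_{\bar p}\to A_{\bar q}$ takes exactly $n$ values;*
- *for fixed $N$, $H_N(\bar p,\bar q,\bar g)$: some homomorphism $A_{\bar p}\to A_{\bar q}$ has range $\{g_1,\dots,g_N\}$.*

*Proof.* Homomorphisms are monotone. A monotone map with at most $N$ values is described by its values and $N-1$ thresholds, which gives $H_N$.

For $H$, encode a monotone map by a word that lists the letters of $\omega(\bar q)$, each followed by the letters of $\omega(\bar p)$ mapped to it. Tag each letter as a source or a target letter. Both structures and the map are MSO-definable in this word. So the encodings of homomorphisms form a regular language, and this remains true if we fix the residues of $\min\bar p$ and $\min\bar q$.

The numbers $p_i-\min\bar p$, $q_i-\min\bar q$ and $n$ are the sizes of MSO-definable sets of positions. Record these sets in the letters. By Parikh's theorem, the letter counts of a regular language form an effectively Presburger-definable set [7, 16]. A disjunction over the two residues now defines $H$. ∎

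**Theorem 20.** *The width of an array base $\mathcal K$ is computable. If it is finite, one can compute a Presburger-definable scheme of that size which is complete for all nesting theories. Otherwise $\mathrm{Pure}_1(\mathcal K)$ is undecidable.*

*Proof.* The width is at most $N$ exactly when

$$\forall\bar q\,\bigl(\sigma(\bar q)\rightarrow\exists\bar p\,\exists n\le N\,(\sigma(\bar p)\wedge H(\bar p,\bar q,n))\bigr).$$

This is a Presburger formula in $N$, so the width is computable. If it is a finite number $N$, admit the tuples $\bar g$ of $A_{\bar q}$ that satisfy $\exists\bar p\,(\sigma(\bar p)\wedge H_N(\bar p,\bar q,\bar g))$.

If it is infinite, choose members $B_1,B_2,\dots$ such that $B_i$ contains no image of size at most $i$. For each residue $c$, let $v_c$ be the word of length $M$ with residues $c,c+1,\dots$ and no parameter marks. Choose $e\ge1$ such that $v_c^ev_c^e\sim v_c^e$ for all $c$.

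Pass to a subsequence along which:

- the parameters have a fixed order type and fixed residues modulo $eM$;
- each distance between successive parameter values is constant or tends to infinity.

At least one distance tends to infinity, since $|B_i|>i$. The interior of each growing gap eventually has the form $(v_c^e)^{n+2}v'$, with $c$ and $v'$ fixed. Attach one copy of $v_c^e$ to the fixed part on each side. This gives one pattern, with all nodes as offsets, such that $B_i\cong D(\bar n^i)$ for large $i$ and every coordinate of $\bar n^i$ tends to infinity.

The identity maps give condition (a) of Lemma 16. A member $A$ violating (b) would give every sufficiently late $B_i$ an image of size at most $|A|$, which is impossible. So Lemma 16 applies. ∎

**Corollary 21.** *Suppose every guard is built by $\wedge$ and $\vee$ from congruences and atoms $u+c\le v$ with $c\ge0$. Then the array base has finite width, for every $\sigma$.*

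*Proof.* Group the solutions of $\sigma$ by order type and residues modulo $M$. Within a group, compare the vectors of distances between successive parameter values componentwise. By Dickson's lemma, there are finitely many minimal vectors.

Suppose the vector of $\bar p$ is below that of $\bar q$. Map $x$ to $x-p_i+q_i$, where $p_i$ is the largest parameter not exceeding $x$. This map sends each $p_i$ to $q_i$, preserves order and residues, and shortens no distance. Hence it is a homomorphism $A_{\bar p}\to A_{\bar q}$. ∎

On finite arrays, this covers the arithmetic guards of [4]. It also covers $x<y$ and $x\ne y$, and hence injectivity, which [4] cannot express. The constants produced here cannot in general be replaced by the terms proposed there.

**Example 22.** Consider the clause

$$0\le x\le y\le z\le2\ \wedge\ x\equiv0\ \wedge\ y\equiv1\ \wedge\ z\equiv0\pmod 2\quad\rightarrow\quad\text{false}.$$

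It belongs to the fragment of [4, Section 4.1.1] and is falsified only by $(0,1,2)$. The scheme given there uses the terms $2,1,\chi,\chi-1$, where $\chi>4$, so all its instances are true. That scheme is therefore incomplete as stated in the report. Its proof omits the guards $x\le y$. This does not affect the general combination theorem of [4].

### 4.2 Arrays with Shared Parameters

In the array property fragment [1], a ground integer may be used both as an index and as data. The *shared problem* of an array base is its satisfiability problem when the nesting theory is linear integer arithmetic with congruences and the parameters $\bar p$ may occur in the formulas $\varphi$.

Moving a solution to another member would now change the meaning of the data constraints. The relevant quantity is therefore $\kappa(\bar p)$, the least number of values taken by an endomorphism of $A_{\bar p}$.

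**Theorem 23.** *For an array base, it is decidable whether $\kappa$ is bounded on the solutions of $\sigma$. If it is bounded by $N$, a clause set $S$ of the shared problem is satisfiable exactly when*

$$\sigma(\bar p)\wedge H_N(\bar p,\bar p,\bar g)\wedge S{\downarrow}$$

*is satisfiable, and the shared problem is decidable. Otherwise the shared problem is undecidable, already for one-dimensional arrays.*

*Proof.* The number $\kappa(\bar p)$ is the least $n$ with $H(\bar p,\bar p,n)$. So $\kappa$ is effectively Presburger-definable, which gives the first claim.

Suppose $\kappa\le N$. Then suitable $\bar g$ exist for every solution $\bar p$ of $\sigma$, and a solution of $S$ satisfies all its instances. Conversely, composing a solution of the instances with the endomorphism onto $\{g_1,\dots,g_N\}$ gives a solution of $S$ with the same parameters. The displayed formula becomes a Presburger formula once its finitely many reads are replaced by variables subject to functional consistency.

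Suppose $\kappa$ is unbounded. Introduce a constant $k$ and integer arrays $h,\mathit{id},\mathit{nx}$. Let $U$ say that $k=\kappa(\bar p)$, using quantifier elimination, and that $h$ is an endomorphism of $A_{\bar p}$. The latter is expressible because each guard is also a legal data constraint. Add the clauses

$$h[x]<h[y]\rightarrow\mathit{id}[x]<\mathit{id}[y],\qquad 0\le\mathit{id}[x]<k,\qquad \mathit{nx}[x]=\mathit{id}[x]+1 .$$

Use one clock, where $\mathrm{In}$ is true, $\mathrm{First}$ is $\mathit{id}[x]=0$, and $\mathrm{Last}$ is $\mathit{id}[x]=k-1$.

In any solution, $h$ takes at least $k$ values. So $\mathit{id}$ takes all the values $0,\dots,k-1$, and the clock is connected. Given $m$, choose $\bar p$ with $\kappa(\bar p)>m$ and an endomorphism $h$ with exactly $\kappa(\bar p)$ values. Let $\mathit{id}[x]$ be the rank of $h[x]$ among these values. The clock is then $m$-standard. The proof of Lemma 12 makes no use of the form of $U$, so it applies. ∎

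**Example 24.** Let $\sigma$ be $p_1=0\wedge p_1\le p_2$, and add the guards "$x$ is even" and "$x$ is odd" to the required ones. A monotone map that preserves parity is injective, so $\kappa=p_2+1$ and the shared problem is undecidable. Without sharing, the same base is decidable by Corollary 21.

Undecidability carries over to arrays indexed by all of $\mathbb Z$, by guarding every variable with $p_1\le x\le p_2$. So the sharing of constants proposed in [4, Section 4.2.3] cannot be handled by any decision procedure for that guard language. The same argument applies to the guard $x<y$ and to the guard $x\ne y$.

By contrast, adding only $y\ne x+1$ to the required guards gives a decidable shared problem for every $\sigma$. For successive parameter values $p,p'$ with $p'-p\ge4$, send all the indices strictly between them to $p+2$. Fix all other indices. Neither $p+1$ nor $p+3$ is in the range, so the new guard is preserved, and $\kappa\le3s$.

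### 4.3 Inductively Defined Bases

Let $\mathcal H$ be any class of finite nonempty $\Gamma$-structures closed under nonempty induced substructures. Let $\Pi$ be a Datalog program over $\Gamma$ with a nullary predicate $\mathrm{Goal}$. Its rules have the form $\alpha\leftarrow\alpha_1,\dots,\alpha_n,G$, where the $\alpha$'s are atoms of defined predicates and $G$ is a conjunction of guards. The *stage* of a fact is the least height of a derivation of it, counted from $1$, or $\infty$ if there is none.

Let $\mathcal K$ be the class of structures in $\mathcal H$ in which $\mathrm{Goal}$ is derivable, and assume it is nonempty. No order and no bound on clique-width are required.

**Theorem 25.** *The following are equivalent:*

1. *The stage of $\mathrm{Goal}$ is bounded on $\mathcal K$.*
2. *$\mathcal K$ has finite width.*
3. *$\mathrm{Pure}(\mathcal K)$ is decidable.*

*Proof.* Under (1), each member contains a bounded set of indices that supports a derivation of $\mathrm{Goal}$. This set induces a member, so it is an image and (2) holds. Proposition 7 gives (3).

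Suppose (1) fails. As cells, take all facts, derivable or not, and one extra nullary cell $\mathrm{Start}$. Let $U$ say that a free predicate $\prec$ on cells is a strict partial order. For each rule, with $\gamma$ ranging over cells, add the clause

$$G\wedge\gamma\prec\alpha\wedge\bigwedge_i\neg(\gamma\prec\alpha_i)\ \rightarrow\ \mathit{nx}[\gamma]=\mathit{id}[\alpha].$$

Let $\mathrm{In}$ be true, let $\mathrm{First}$ hold of $\mathrm{Start}$ only, and let $\mathrm{Last}(\gamma)$ be $\neg(\gamma\prec\mathrm{Goal})$.

Consider a solution on a member and a cell $\gamma\prec\mathrm{Goal}$. A derivation of $\mathrm{Goal}$ contains a fact $\alpha$ such that $\gamma\prec\alpha$ and no premise of $\alpha$ lies above $\gamma$. Then $\mathit{nx}[\gamma]=\mathit{id}[\alpha]$. Iterate this from $\mathrm{Start}$. The cells obtained increase strictly, so the process reaches a Last cell. Thus the clock is connected.

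Given $m$, choose a member in which $\mathrm{Goal}$ has stage at least $m$. Put $\ell(\mathrm{Start})=0$ and $\ell(\alpha)=\min(\mathrm{stage}(\alpha),m)$. Let $\prec$ compare levels, and put $\mathit{id}=\ell$ and $\mathit{nx}=\ell+1$. If the premises of the displayed clause hold, then $\ell(\gamma)<m$ and each $\alpha_i$ has stage at most $\ell(\gamma)$. Hence $\ell(\alpha)=\ell(\gamma)+1$. So $U$ holds and the clock is $m$-standard. By Lemma 12, (3) fails. ∎

Here the criterion is undecidable, even when $\mathcal H$ contains all finite structures. Given a program, add a rule $\mathrm{Goal}\leftarrow P(\bar x),C_P(\bar x,y)$ with a fresh guard $C_P$ for each defined predicate $P$. Condition (1) then says that the program is bounded, which is undecidable [5].

## 5 Discussion

For the bases studied here, no method decides more nested combinations than finite instantiation does, as long as the data sort is unbounded and the data constraints are unrestricted. Over an ordered regular base of infinite width, a decidable logic must restrict the clauses or bound the data. For example, one-dimensional arrays over a fixed finite structure always reduce to MSO satisfiability.

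Regularity cannot simply be replaced by decidability of the set of words.

**Proposition 26.** *There is an ordered presentation and a decidable set of words whose base $\mathcal K$ has infinite width, although $\mathrm{Pure}(\mathcal K)$ is decidable.*

*Proof.* By the time hierarchy theorem, there is a computable sequence $\xi\in\{0,1\}^\omega$ whose set of prefixes is not in NP. Take the words $v_n=\xi_1\cdots\xi_{n-1}(1-\xi_n)$ for $n\ge1$. As guards, take the order, the successor, the first position and the two letters. Homomorphisms are then prefix embeddings. No $v_n$ is a prefix of another, so the width is infinite.

For a fixed pure set $S$, let $L_S$ be the set of nonempty binary words on which $S$ has a solution. It is in NP and is closed under nonempty prefixes. For $n=1,2,\dots$, accept if $v_n\in L_S$, and otherwise reject if $\xi_1\cdots\xi_n\notin L_S$. Both answers are correct. If the procedure never stopped, $L_S$ would be exactly the set of nonempty prefixes of $\xi$, which is not in NP. ∎

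Finiteness of the index structures matters too. The structure $(\mathbb N,<)$ has no finite image, yet Ramsey's method [17] decides pure clause sets over it. A classification for infinite words would therefore need a third case.

Two further questions remain open. We do not know whether the dichotomy holds for regular bases that are neither ordered nor intrinsic. Nor do we know whether Theorem 23 extends to arbitrary Presburger guards, such as $y=2x$ or $y=x+p$, to which the proof of Lemma 19 no longer applies.

## References

1. A. R. Bradley, Z. Manna, and H. B. Sipma. What's decidable about arrays? In *VMCAI*, LNCS 3855, pages 427–442, 2006.
2. B. Courcelle and J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.
3. M. Dumas and A. Lopez. Well-quasi-ordered classes of bounded clique-width. In *LICS*, 2026. arXiv:2601.18571.
4. M. Echenim and N. Peltier. Instantiation schemes for nested theories. Research report, arXiv, July 2011. Section numbers refer to this version.
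5. H. Gaifman, H. Mairson, Y. Sagiv, and M. Y. Vardi. Undecidable optimization problems for database logic programs. *J. ACM*, 40(3):683–713, 1993.
6. Y. Ge and L. de Moura. Complete instantiation for quantified formulas in satisfiability modulo theories. In *CAV*, LNCS 5643, pages 306–320, 2009.
7. S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.*, 16(2):285–296, 1966.
8. S. Guha, A. Manuel, and S. P. Rishal. Set automata and limits of decidability of two-variable logic on data words. In *ICALP*, 2026. arXiv:2605.09077.
9. P. Habermehl, R. Iosif, and T. Vojnar. What else is decidable about integer arrays? In *FoSSaCS*, LNCS 4962, pages 474–489, 2008.
10. P. Hell and J. Nešetřil. The core of a graph. *Discrete Math.*, 109:117–126, 1992.
11. M. Horbach, M. Voigt, and C. Weidenbach. On the combination of the Bernays–Schönfinkel–Ramsey fragment with simple linear integer arithmetic. arXiv:1705.08792, 2017.
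12. M. Horbach, M. Voigt, and C. Weidenbach. The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212, 2017.
13. P. Madhusudan, G. Parlato, and X. Qiu. Decidable logics combining heap structures and data. In *POPL*, pages 611–622, 2011.
14. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
15. F. Neven, T. Schwentick, and V. Vianu. Finite state machines for strings over infinite alphabets. *ACM Trans. Comput. Log.*, 5(3):403–435, 2004.
16. R. J. Parikh. On context-free languages. *J. ACM*, 13(4):570–581, 1966.
17. F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.*, 30:264–286, 1930.
18. V. Sofronie-Stokkermans. Hierarchic reasoning in local theory extensions. In *CADE*, LNCS 3632, pages 219–234, 2005.
19. J. W. Thatcher and J. B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Math. Systems Theory*, 2:57–81, 1968.
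20. G. V. Toledo, B. Przybocki, and Y. Zohar. Bringing closure to theory combination properties. arXiv:2605.30762, 2026.
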